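# The price of never falling behind CG when eigenpairs are inexact

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact leading eigenpairs, the scaled spectral preconditioner of Diouane, Gürol, Mouhtal and Orban converges at the rate of the remaining spectrum and is never worse than the conjugate gradient method (CG). We show that the two properties conflict once the matrix is perturbed, for every solver based on matrix-vector products. Suppose that $k$ leading eigenpairs of a nearby matrix are given, with distinct eigenvalues, and that a deterministic solver is never more than $d$ products behind CG. In exact arithmetic and high enough dimension, its worst-case error after $N>d$ products is at least an explicit constant times the Chebyshev bound of degree $\max(d,N-k)+1$ for the remaining spectrum. Preconditioned CG attains degree $N$. The constant tends to one as the leading eigenvalues are scaled up. The degree is optimal for $N\le k+d$ and within one of optimal otherwise, and randomization gains at most one degree. We also prove that, in high enough dimension, a deterministic solver that is never worse than CG on a ball around the system matrix must build the same Krylov subspace as CG, whatever it knows in advance.

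**Key words.** Sequence of linear systems, conjugate gradient method, spectral preconditioner, matrix-vector complexity, lower bound.

**MSC codes.** 65F08, 65F10, 68Q17

## 1. Introduction

Applications such as data assimilation lead to sequences of symmetric positive-definite (SPD) systems
$$A^{(j)}x^{(j)}=b^{(j)},\qquad j=1,2,\ldots,\tag{1.1}$$
whose matrices change slowly and can only be applied to vectors. Eigenpairs computed for one system are often reused in a spectral limited-memory preconditioner for the next [9]. Since the preconditioned conjugate gradient method (PCG) is stopped early, one would like it to be at least as accurate as CG wherever it is stopped.

Diouane, Gürol, Mouhtal and Orban [5] made this a design requirement and showed how to meet it. If the $k$ largest eigenvalues are moved to a point of $[\lambda_{k+1},\lambda_k]$, then no PCG iterate has a larger energy error than the corresponding CG iterate. Their theorem assumes exact eigenpairs, while their experiments use approximate eigenpairs of the previous matrix.

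Inexact spectral information has been studied for particular methods. Its effect on the preconditioned or deflated spectrum is analyzed in [8, 11]. More recently, [6] compared PCG with deflated CG to first order in the perturbation, and [7] bounded the sensitivity of the preconditioner as a function of the cluster point. It is also known that a preconditioner can reduce the condition number and still slow CG down [1]. These results leave open whether another cluster point, another preconditioner or an adaptive strategy could restore the guarantee of [5].

We answer this with a lower bound for all solvers based on matrix-vector products. Such bounds go back to [3, 13]; see [4, 14] for recent ones. They limit the worst-case rate of an unconstrained solver, and PCG essentially attains that rate here. Our bound measures the additional cost of keeping up with CG on every system. The question resembles the trade-off between consistency and robustness for algorithms with predictions [12].

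Our main result, Theorem 4.6, concerns deterministic solvers that may lag $d$ products behind CG. For any budget $N$ with $d<N\le k+d$, their worst-case error is, up to an explicit factor, that of only $d+1$ Chebyshev steps. In particular, if $d=0$ and the leading eigenvalues are distinct and scaled up sufficiently, $k$ products guarantee essentially no more than one preconditioned Richardson step. Theorem 4.8 shows that, in high dimension, even knowledge of the whole previous matrix does not allow a solver with $d=0$ to leave the Krylov subspace of CG.

Sections 2 and 3 give notation and background. Section 4 contains the results. Section 5 evaluates the bounds on an example, and Section 6 concludes.

## 2. Notation

We consider one system $Ax=b$ of (1.1), with $A\in\mathbb R^{n\times n}$ SPD, $b\ne0$ and solution $x^*$. Arithmetic is exact and the initial guess is zero. The relative error of $y$ is
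$$e_A(y)=\|x^*-y\|_A/\|x^*\|_A,\qquad \|x\|_A^2=x^\top Ax.$$
We write $\mathcal K_j=\mathcal K_j(A,b)=\operatorname{span}\{b,\ldots,A^{j-1}b\}$ and $\mathcal K_0=\{0\}$. The grade of $b$ is the largest dimension of these subspaces. A Jacobi matrix is symmetric tridiagonal with positive subdiagonal. With $T_j$ the Chebyshev polynomial of degree $j$, we set
$$\tau_j(\kappa)=1\Big/T_j\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

## 3. Background

### 3.1. Convergence properties of CG

After $\ell$ products, CG returns the unique minimizer $x_\ell$ of $e_A$ over $\mathcal K_\ell$, together with the residual $r_\ell=b-Ax_\ell\perp\mathcal K_\ell$. If $b$ has grade $g$, then $x^*\in\mathcal K_g\setminus\mathcal K_{g-1}$. If the spectrum lies in $[1,\kappa]$, then $e_A(x_\ell)\le\tau_\ell(\kappa)$.

Greenbaum [10] showed that this bound is sharp. We use the following form of her result. For $m\ge2$ there is a Jacobi matrix $B$ of order $m$, with spectrum in $[1,\kappa]$ and coordinate vectors $u_1,\ldots,u_m$, such that
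$$\|B^{-1}u_1-v\|_B\ge\tau_{m-1}(\kappa)\,\|B^{-1}u_1\|_B\quad\text{for all }v\in\operatorname{span}\{u_1,\ldots,u_{m-1}\}.\tag{3.1}$$
It is the Lanczos matrix of a worst-case right-hand side for a spectrum consisting of the $m$ Chebyshev extreme points of $[1,\kappa]$.

### 3.2. Spectral information from a previous system

Fix $\kappa>1$, $0\le\varepsilon<1$, a matrix $W=[w_1,\ldots,w_k]$ with orthonormal columns, and
$$\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_k),\qquad\lambda_1>\cdots>\lambda_k>\kappa.$$
For $\alpha\in\{0,1\}$, let $\mathcal A^\alpha_\varepsilon$ be the set of SPD matrices $A$ with $\|A-A_0\|_2\le\varepsilon$ for some symmetric $A_0$ that satisfies $A_0W=W\Lambda$ and has its other eigenvalues in $[\alpha,\kappa]$. The class $\mathcal A^1_\varepsilon$ models the perturbed systems of [5, Section 4.5]. In the larger class $\mathcal A^0_\varepsilon$, no positive lower bound on the spectrum is known.

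The scaled spectral preconditioner with cluster point $\kappa$ is
$$F=I+W(\kappa\Lambda^{-1}-I)W^\top.$$
If $\varepsilon=0$, the cluster point lies between the $k$th and $(k+1)$st largest eigenvalues of $A$. By [5, Theorem 4.4], the PCG iterates $\hat x_\ell$ then satisfy
$$e_A(\hat x_\ell)\le e_A(x_\ell)\quad\text{for all }\ell\text{ and all }A\in\mathcal A^0_0.\tag{3.2}$$

Since $F\preceq I$, the matrices $F^{1/2}AF^{1/2}$ and $F^{1/2}A_0F^{1/2}$ differ by at most $\varepsilon$. The spectrum of $FA$ therefore lies in $(0,\kappa+\varepsilon]$ on $\mathcal A_\varepsilon^0$, and in $[1-\varepsilon,\kappa+\varepsilon]$ on $\mathcal A_\varepsilon^1$. Hence
$$e_A(\hat x_N)\le\tau_N(\kappa_\varepsilon)\quad\text{for all }A\in\mathcal A^1_\varepsilon,\qquad\kappa_\varepsilon=\frac{\kappa+\varepsilon}{1-\varepsilon}.\tag{3.3}$$

## 4. Solvers that keep up with CG

A *solver* knows $b$ and the class to which $A$ belongs. At step $t$ it chooses a vector $q_t$, receives $Aq_t$, and returns an approximation $y_t$. Both $q_t$ and $y_t$ may be arbitrary functions of the information received so far, and only products with $A$ are counted. Solvers are deterministic except in Theorem 4.7.

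### 4.1. On the cost of the guarantee

Let $d\ge0$ be an integer. A solver is *$d$-safe at step $\ell$* on a class if, for every $A$ in the class,
$$e_A(y_{\ell+d})\le e_A(x_\ell).$$
It is *$d$-safe* if this holds for all $\ell\ge1$. It is *weakly $d$-safe at step $\ell$* if there is a $\delta>0$ such that, throughout the class,
$$e_A(x_\ell)\le\delta\quad\Longrightarrow\quad e_A(y_{\ell+d})\le1-\delta.$$
The weak condition only asks for some progress on systems that CG has essentially solved. It follows from $e_A(y_{\ell+d})\le Ce_A(x_\ell)$ with any constant $C$.

When $\varepsilon=0$, PCG is $0$-safe and has the rate (3.3). This leads to our question:

> *When $\varepsilon>0$, how much of the rate (3.3) can a $d$-safe solver keep?*

We begin with two simple strategies.

**Proposition 4.1.** *Let $N>d$. There is a solver that is $d$-safe on $\mathcal A^0_\varepsilon$ and satisfies $e_A(y_N)\le\tau_{d+1}(\kappa_\varepsilon)$ on $\mathcal A^1_\varepsilon$. If $N\ge k$, CG itself satisfies $e_A(x_N)\le\tau_{N-k}(\kappa_\varepsilon)$ on $\mathcal A^1_\varepsilon$.*

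*Proof.* Let $p(\xi)=1-\xi s(\xi)$ be the Chebyshev polynomial of degree $d+1$ for $[1-\varepsilon,\kappa+\varepsilon]$, normalized at zero. Run $N-d$ steps of CG, spend $d$ products on
$$y_N=x_{N-d}+s(FA)Fr_{N-d},$$
and then resume the interrupted CG run. At all other steps, return the latest CG iterate.

We have $x^*-y_N=p(FA)(x^*-x_{N-d})$, and $FA$ is self-adjoint in the energy inner product. The first claim follows because $|p|\le1$ on $[0,\kappa+\varepsilon]$ and $|p|\le\tau_{d+1}(\kappa_\varepsilon)$ on $[1-\varepsilon,\kappa+\varepsilon]$.

For the second claim, Weyl's inequality places all but the $k$ largest eigenvalues of $A$ in the latter interval. Multiply its Chebyshev polynomial of degree $N-k$ by the factors $1-\xi/\lambda$, where $\lambda$ runs over those $k$ eigenvalues. ∎

We will show that the better of these strategies is essentially optimal. From now on $\varepsilon>0$. The constant in the lower bound is
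$$c_\star=\frac{\prod_{i=1}^k(1-\kappa/\lambda_i)}{\sqrt{1+\kappa^3\mathcal L^2/(\varepsilon^2\lambda_k)}},\qquad\mathcal L=\sum_{i=1}^k\prod_{j\ne i}\frac{\lambda_j}{|\lambda_j-\lambda_i|}.\tag{4.1}$$
It does not depend on $N$ or $d$. As $\mathcal L$ is scale invariant, $c_\star\to1$ when $\Lambda$ is multiplied by a factor tending to infinity, for every fixed $\varepsilon>0$.

### 4.2. A system whose Krylov subspace hides the remaining spectrum

Fix $N$ and $1\le h\le\min(k,N)$, and put $m=N+2-h$. Take $B$ as in (3.1), and let $a=B_{11}$ and $\beta=B_{21}$. Then $1\le a\le\kappa$ and $0<\beta\le\kappa/2$.

Let $\mu_1,\ldots,\mu_h$ be the $h$ smallest of the $\lambda_i$, let $D=\operatorname{diag}(\mu_i)$, and let $L_1,\ldots,L_h$ be the Lagrange polynomials for these nodes. Each $L_i(a)$ is nonzero, and
$$\omega:=\sum_{i=1}^h|L_i(a)|\le\sum_{i=1}^h|L_i(0)|\le\mathcal L,$$
because the factors of (4.1) that have been omitted exceed one. Define $c,b'\in\mathbb R^h$ by
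$$c_i=\frac\varepsilon2\sqrt{|L_i(a)|/\omega},\qquad b_i'=-\beta L_i(a)/c_i.$$
Thus $\|c\|_2=\varepsilon/2$ and $\|b'\|_2=2\beta\omega/\varepsilon\le\kappa\mathcal L/\varepsilon$. On $V=\mathbb R^h\oplus\mathbb R^m$, set
$$J=\begin{bmatrix}D&cu_2^\top\\u_2c^\top&B+\sigma u_2u_2^\top\end{bmatrix},\qquad\sigma=c^\top D^{-1}c,\qquad b=\begin{bmatrix}b'\\u_1\end{bmatrix}.$$
The Schur complement of $D$ is $B$, so $J$ is SPD. The coupling $c$ is chosen to cancel the new direction that $B$ would contribute in the first $h$ products.

**Lemma 4.2.** *For the pair $(J,b)$, we have $\mathcal K_{h+1}=\mathbb R^h\oplus\operatorname{span}\{u_1\}$, $\mathcal K_{N+1}=V\cap u_m^\perp$ and $\mathcal K_{N+2}=V$. Moreover,*
$$e_J(v)\ge c_\star\tau_{N+1-h}(\kappa)\quad\text{for all }v\in\mathcal K_{N+1}.\tag{4.2}$$

*Proof.* For $0\le j<h$, interpolation gives
$$c^\top D^jb'=-\beta\sum_iL_i(a)\mu_i^j=-\beta a^j.$$
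Since $Bu_1=au_1+\beta u_2$, induction yields $J^jb=(D^jb',a^ju_1)$ for $0\le j\le h$. The numbers $a,\mu_1,\ldots,\mu_h$ are distinct and no $b_i'$ vanishes, so these vectors span $\mathbb R^h\oplus\operatorname{span}\{u_1\}$. As $B$ is a Jacobi matrix, it follows that
$$\mathcal K_{h+i}=\mathbb R^h\oplus\operatorname{span}\{u_1,\ldots,u_i\},\qquad1\le i\le m.$$

Let $\rho=\prod_i(1-a/\mu_i)\in(0,1)$. Interpolating the polynomial $\big(1-\prod_i(1-\xi/\mu_i)\big)/\xi$ shows that $\sum_iL_i(a)/\mu_i=(1-\rho)/a$. The second block $x''$ of $x^*=J^{-1}b$ therefore satisfies
$$Bx''=u_1-(c^\top D^{-1}b')u_2=u_1+\frac{1-\rho}a\beta u_2,$$
that is,
$$x''=\rho B^{-1}u_1+\frac{1-\rho}au_1.$$
Put $s=\|B^{-1}u_1\|_B$. By the Cauchy–Schwarz inequality, $s^2\ge1/a\ge1/\kappa$. Hence $\|x''\|_B\le s$, and
$$\|x^*\|_J^2=b'^\top D^{-1}b'+\|x''\|_B^2\le s^2\Big(1+\frac{\kappa^3\mathcal L^2}{\varepsilon^2\lambda_k}\Big).$$
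The $J$-norm of a vector is at least the $B$-norm of its second block. By (3.1), $\|x^*-v\|_J\ge\rho\,\tau_{m-1}(\kappa)s$ for $v\in\mathcal K_{N+1}$. Since $\rho\ge\prod_{i=1}^k(1-\kappa/\lambda_i)$, we obtain (4.2). ∎

We also need the singular matrix
$$J^-=J-\frac{u_mu_m^\top}{u_m^\top B^{-1}u_m}.$$
Its Schur complement $B^-=B-u_mu_m^\top/(u_m^\top B^{-1}u_m)$ has spectrum in $[0,\kappa]$ and kernel spanned by $B^{-1}u_m$. Thus $J^-$ is positive semidefinite with a one-dimensional kernel. It agrees with $J$ on $\mathcal K_{N+1}$, so it generates the same Krylov subspaces from $b$.

We now embed both matrices in a larger space. Put $t_*=N+2+d$. Let $D'$ be diagonal with the $k-h$ unused $\lambda_i$ as entries, and let $H$ be a Jacobi matrix of order $t_*+1$ with spectrum in $[1,\kappa]$. With $R\ge k+2t_*$ copies of $H$, define
$$M=J\oplus D'\oplus H\oplus\cdots\oplus H,\qquad M^-=J^-\oplus D'\oplus H\oplus\cdots\oplus H,$$
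and extend $b$ by zeros. Let $\bar w_i$ be the coordinate vector of the entry $\lambda_i$ of $D$ or $D'$. Let $f_i$ be the first coordinate vector of the $i$th copy of $H$. The solver is given
$$w_i=\bar w_i\cos\phi+f_i\sin\phi,\qquad i=1,\ldots,k,\tag{4.3}$$
for a small $\phi>0$, chosen as follows.

Replacing $J$ by $D\oplus B$ changes $M$ by at most $\|c\|_2+\sigma\le3\varepsilon/4$, and makes the $\bar w_i$ exact eigenvectors. Conjugating the result by the plane rotations that take $\bar w_i$ to $w_i$ gives a matrix $A_0$ as in Section 3.2. We take $\phi$ so small that $\|M-A_0\|_2<\varepsilon$. The rotations fix $u_m$, so the same estimate holds for $M^-$, with $B^-$ in place of $B$.

Let $G$ be the group of orthogonal matrices that fix $b,w_1,\ldots,w_k$. For every $U\in G$, we conclude that:

- all symmetric matrices close enough to $UMU^\top$ belong to $\mathcal A_\varepsilon^1$;
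- all SPD matrices close enough to $UM^-U^\top$ belong to $\mathcal A_\varepsilon^0$.

### 4.3. Counting the products spent on the Krylov subspace

In this subsection, $S$ is either $M$ or $M^-$. We use auxiliary vectors $z_1,\ldots,z_{2t_*}$ such that
$$\text{the vectors }S^iw_j\text{ and }S^iz_j,\ 0\le i\le t_*,\text{ are linearly independent modulo }V.\tag{4.4}$$
By (4.3), this holds for $z_j=f_{k+j}$. For a run of a solver on $USU^\top$, write
$$Q_t=U^\top\operatorname{span}\{q_1,\ldots,q_t\},\qquad Z_t=\operatorname{span}\{b,w_1,\ldots,w_k,z_1,\ldots,z_{2t_*}\}+SQ_t.$$

The next lemma is the classical rotation argument of [3, 13]; for random versions, see [2, 15]. Appendix A proves the form we need.

**Lemma 4.3.** *Under (4.4), for every deterministic solver there is a $U\in G$ such that its run on $USU^\top$ satisfies*
$$U^\top q_t\in Z_{t-1},\qquad U^\top y_t\in Z_t,\qquad1\le t\le t_*.\tag{4.5}$$
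*If the $z_j$ are instead independent standard Gaussian vectors, then $U$ can be chosen uniformly distributed on $G$, with (4.5) holding almost surely.*

The following lemma is the central step. The vectors $w_i$ give the solver a head start of $h$ steps, but a product that uses this head start does not advance the computation of CG.

Let $V'$ be the invariant subspace belonging to $D'$ and the first $k$ copies of $H$, and put
$$E_t=V'+\operatorname{span}\{S^iz_j:0\le i\le t,\ 1\le j\le2t_*\}.$$

**Lemma 4.4.** *Assume (4.4) and (4.5). There are integers $0=j_0\le\cdots\le j_{t_*}\le N+2$, with $j_t\le j_{t-1}+1$, such that*
$$Q_t\cap V=\mathcal K_{j_t},\qquad Z_t\cap V=\mathcal K_{j_t+1}.\tag{4.6}$$
*If $t_*-j_{t_*}\le N-h$, then $Z_N\subseteq\mathcal K_{N+1}+E_N$.*

*Proof.* Let $z$ run over the $w_j$ and $z_j$. By (4.5), every $q\in Q_t$ has the form $v+\sum_zp_z(S)z$, with $v\in V$ and $\deg p_z<t$. Suppose that
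$$\alpha b+\sum_z\alpha_zz+Sq\in V.$$
By (4.4), each polynomial $\alpha_z+\xi p_z(\xi)$ vanishes identically. Hence $\alpha_z=0$, $p_z=0$ and $q\in V$. This proves
$$Z_t\cap V=\operatorname{span}\{b\}+S(Q_t\cap V).\tag{4.7}$$
If (4.6) holds at step $t-1$, then
$$\mathcal K_{j_{t-1}}\subseteq Q_t\cap V\subseteq Z_{t-1}\cap V=\mathcal K_{j_{t-1}+1}.$$
The outer dimensions differ by at most one. Together with (4.7), this gives (4.6) by induction.

The number $d_t=t-j_t$ is nondecreasing. We claim that
$$Z_t\subseteq\mathcal K_{\max(h,j_t)+d_t+1}+E_t.$$
For $t=0$, this follows from $w_i\in\mathcal K_{h+1}+V'$. If $j_t=j_{t-1}+1$, then $Q_t=Q_{t-1}+\mathcal K_{j_t}$, so $Z_t=Z_{t-1}+\mathcal K_{j_t+1}$. Otherwise $d_t=d_{t-1}+1$, and we use $Z_t\subseteq Z_{t-1}+SZ_{t-1}$. The claim is preserved in both cases.

Finally, if $d_{t_*}\le N-h$, then $\max(h,j_N)+d_N=\max(h+d_N,N)=N$. ∎

We next show that a solver that has not finished the computation of CG loses to it on a nearby system. This lemma does not depend on the construction above.

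**Lemma 4.5.** *Let $A$ be SPD, let $b$ have grade $g$, and let $V=\mathcal K_g$. Let $Q$ be the span of a solver's first $t$ queries on $A$, and let $Z$ be a subspace containing $b$, $Q$ and $AQ$. Assume that $Z+V\ne\mathbb R^n$ and that, for some $j<g$,*
$$Q\cap V=\mathcal K_j,\qquad Z\cap V=\mathcal K_{j+1}.$$
*Then there are SPD matrices arbitrarily close to $A$ on which $y_t$ has a strictly larger error than the $g$th CG iterate.*

*Proof.* If $y_t\ne x^*$, take $A$ itself. Suppose that $y_t=x^*$, and recall that $x^*\in V\setminus\mathcal K_{g-1}$. Any matrix that agrees with $A$ on $Q$ produces the same $y_t$.

If $j\le g-2$, then $x^*\notin Z$, and $Z$ has codimension at least two. Take a small rotation $P$ that fixes $Z$ pointwise and moves $x^*$. The matrix $PAP^\top$ agrees with $A$ on $Q$. On it, CG reaches the solution $Px^*\ne y_t$ at step $g$.

If $j=g-1$, let $u\ne0$ be the component of $x^*$ orthogonal to $Q$, and put $A'=A+\eta uu^\top$ with $\eta>0$. This matrix agrees with $A$ on $Q\supseteq\mathcal K_{g-1}$, so $\mathcal K_g(A',b)=V$. The vector $y_t$ belongs to $V$, but
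$$y_t^\top(b-A'y_t)=-\eta(u^\top x^*)^2\ne0.$$
It is therefore not the unique minimizer of $e_{A'}$ over $V$. ∎

### 4.4. Lower bounds for safe solvers

We can now prove the main result. It requires safety at one step only.

**Theorem 4.6.** *Let $\lambda_1>\cdots>\lambda_k>\kappa>1$, $0<\varepsilon<1$ and $N>d\ge0$. There are $n=O(N(N+k))$, $b$ and $W$ with the following property. Suppose that a deterministic solver is either*

*(a) $d$-safe at step $N+2$ on $\mathcal A^1_\varepsilon$, or*

*(b) weakly $d$-safe at step $N+2$ on $\mathcal A^0_\varepsilon$.*

*Then there is an $A\in\mathcal A^1_\varepsilon$ for which*
$$e_A(y_N)\ge c_\star\,\tau_{\max(d,\,N-k)+1}(\kappa).\tag{4.8}$$

*Proof.* Use Section 4.2 with $h=\min(k,N-d)$, $R=k+2t_*$ and $z_j=f_{k+j}$. Apply Lemma 4.3 with $S=M$ in case (a) and $S=M^-$ in case (b). We express all vectors in the coordinates of $S$. We first show that $j_{t_*}=N+2$.

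*Case (a).* Suppose that $j_{t_*}<N+2$. We have $\dim(Z_{t_*}+V)\le N+2+k+3t_*<n$. By (4.6), Lemma 4.5 applies with $g=N+2$ and $t=t_*$. It gives a matrix of $\mathcal A_\varepsilon^1$ that contradicts (a).

*Case (b).* Let $\nu\in V$ span the kernel of $M^-$. We have $\nu\notin\mathcal K_{N+1}$, because $J^-$ agrees with the SPD matrix $J$ there. We also have $\gamma:=b^\top\nu\ne0$, since otherwise $\nu$ would be orthogonal to every $(M^-)^ib$, and hence to $V$.

Suppose that $j_{t_*}<N+2$. Then $\nu\notin Q_{t_*}$, so there is a $u\perp Q_{t_*}$ with $u^\top\nu=1$. For small $\eta>0$, the matrix
$$M_\eta=M^-+\eta uu^\top$$
is SPD and gives a member of $\mathcal A^0_\varepsilon$. It agrees with $M^-$ on $Q_{t_*}$, so $y_{t_*}$ does not depend on $\eta$.

As $b-\gamma u\perp\nu$, there is an $x^\circ$ with $M^-x^\circ=b-\gamma u$ and $u^\top x^\circ=0$. The solution for $M_\eta$ satisfies
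$$x_\eta^*=\frac\gamma\eta\nu+x^\circ,\qquad\|x_\eta^*\|_{M_\eta}^2=\frac{\gamma^2}\eta+O(1).$$
Hence $e_{M_\eta}(y_{t_*})\to1$ as $\eta\to0$.

On the other hand, $\nu=p(M^-)b$ for a polynomial $p$ of degree at most $N+1$. The vector $(\gamma/\eta)p(M_\eta)b$ lies in $\mathcal K_{N+2}(M_\eta,b)$ and differs from $x_\eta^*$ by $O(1)$. The relative error of CG at step $N+2$ is thus $O(\sqrt\eta)$, which contradicts (b).

*End of the proof.* In both cases, $t_*-j_{t_*}=d\le N-h$. Lemma 4.4 gives $Z_N\subseteq\mathcal K_{N+1}+E_N$, and here $E_N\perp V$. Therefore $q_1,\ldots,q_N$ and $y_N$ are orthogonal to $u_m$. In particular, the first $N$ steps are the same on $M$ and on $M^-$.

Take $A=UMU^\top$. Since $V$ is invariant under $M$ and contains the solution, the error of $y_N$ is at least that of its component in $V$. This component belongs to $\mathcal K_{N+1}$. Now (4.2) gives (4.8), because $N-h=\max(d,N-k)$. ∎

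Compare (4.8) with Proposition 4.1. For $d<N\le k+d$, the best worst-case error of a $d$-safe solver on these data lies between
$$c_\star\tau_{d+1}(\kappa)\qquad\text{and}\qquad\tau_{d+1}(\kappa_\varepsilon).\tag{4.9}$$
Neither bound decreases with $N$. For $N>k+d$, the degree in (4.8) exceeds by only one the degree that CG achieves without any eigenpair.

The next theorem treats randomized solvers, whose maps are assumed measurable. Its hypothesis holds if, for some constant $C$ and every $A\in\mathcal A_\varepsilon^1$, we have $e_A(y_{N+2+d})\le Ce_A(x_{N+2})$ with probability at least $p$.

**Theorem 4.7.** *Let $\Lambda,\kappa,\varepsilon$ be as in Theorem 4.6, let $N>d+1$, and let $0<\delta<1$. There are $n$, $b$ and $W$ with the following property. Suppose that, for every $A\in\mathcal A_\varepsilon^1$ with $x_{N+2}=x^*$, a randomized solver returns $y_{N+2+d}=x^*$ with probability at least $p$. Then, for some $A\in\mathcal A_\varepsilon^1$, with probability at least $p-\delta$,*
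$$e_A(y_N)\ge(1-\delta)\,c_\star\,\tau_{\max(d+1,\,N-k)+1}(\kappa).$$

*Proof.* Take $h=\min(k,N-d-1)$, $S=M$ and Gaussian $z_j$. Let $\Pi$ be the orthogonal projector onto the last $R-k$ copies of $H$, and let $P_V$ be the one onto $V$.

Consider the Gram matrix of the vectors $\Pi M^iz_j$, $0\le i\le t_*$. Divided by $R-k$, it converges in probability as $R\to\infty$ to a block diagonal matrix with blocks $(\operatorname{tr}H^{i+i'})_{i,i'}$. These blocks are positive definite, since $H$ has $t_*+1$ distinct eigenvalues. The joint law of the vectors $P_VM^iz_j$ does not depend on $R$. For large $R$, with probability at least $1-\delta$, we therefore have both (4.4) and
$$\|P_Vx\|_M\le\delta\|x-P_Vx\|_M\quad\text{for all }x\in E_N.\tag{4.10}$$

Apply Lemma 4.3 conditionally on the solver's random seed. Then $U$ is uniform on $G$ and independent of the seed. CG terminates at step $N+2$ on every $UMU^\top$. So, with probability at least $p-\delta$, (4.4) and (4.10) hold and the solver is exact at step $t_*$.

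On this event, in the coordinates of $M$, we have $x^*\in Z_{t_*}\cap V$, so $j_{t_*}\ge N+1$. Hence $t_*-j_{t_*}\le d+1\le N-h$. Lemma 4.4 gives $y_N=v+x$ with $v\in\mathcal K_{N+1}$ and $x\in E_N$. By (4.10),
$$\|x^*-v\|_M\le\|x^*-v-P_Vx\|_M+\delta\|x-P_Vx\|_M\le(1+\delta)\|x^*-y_N\|_M.$$
The claimed inequality follows from (4.2). By averaging, it holds with probability at least $p-\delta$ for some fixed $U$. ∎

### 4.5. Solvers with arbitrary prior information

One may hope to do better by storing more than $k$ eigenpairs. For $d=0$, which is the requirement of [5], we can identify the subspace on which any safe solver spends its products.

**Theorem 4.8.** *Suppose that a deterministic solver is $0$-safe on a class of SPD matrices that contains every symmetric $A'$ with $\|A'-A\|_2\le r$, where $r>0$. Let $N$ be at most the grade of $b$ with respect to $A$, and let $n>3N\lceil\|A\|_2/r\rceil$. Then the first $N$ queries of the solver on $A$ span $\mathcal K_N(A,b)$.*

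*Proof.* Otherwise, let $t\le N$ be the first step at which the queries do not span $\mathcal K_t$. The first $t-1$ queries span $\mathcal K_{t-1}$.

*Step 1: a nearby matrix on which CG terminates early.* Round the eigenvalues of $A$ to obtain $\tilde A$, with at most $L=\lceil\|A\|_2/r\rceil$ distinct eigenvalues and $\|\tilde A-A\|_2\le r/2$. With $\Pi$ the orthogonal projector onto $\mathcal K_{t-1}^\perp$, put
$$A'=A+\Pi(\tilde A-A)\Pi.$$
This matrix is within $r/2$ of $A$ and agrees with it on $\mathcal K_{t-1}$. It therefore has the same $\mathcal K_t$ and produces the same first $t$ queries.

The subspace $\sum_{i\ge0}\tilde A^i\mathcal K_t$ has dimension at most $tL$ and is invariant under $\tilde A$. It contains $\mathcal K_t+\tilde A\mathcal K_{t-1}$, and hence the range of $A'-\tilde A$. It is thus invariant under $A'$. The grade $g$ of $b$ with respect to $A'$ satisfies $t\le g\le NL$.

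*Step 2: answering queries $t,\ldots,g$.* We modify $A'$ by arbitrarily small amounts that preserve the grade and all earlier answers. Let $Q$ be the span of the answered queries, $Z=\operatorname{span}\{b\}+Q+A'Q$ and $V=\mathcal K_g(A',b)$. We maintain
$$Q\cap V=\mathcal K_j,\qquad Z\cap V=\mathcal K_{j+1},\tag{4.11}$$
starting with $j=t-1$. All subspaces below have dimension at most $3g<n$.

Let $q$ be the next query. If $q\in(Z+V)\setminus Z$, choose a small rotation $P$ that fixes $Z$ pointwise and satisfies $P^\top q\notin Z+V$. Replace $A'$ by $PA'P^\top$, which preserves (4.11). Now either $q\in Z$ or $q\notin Z+V$.

Put $Z'=Z+\operatorname{span}\{q\}$ and $Q'=Q+\operatorname{span}\{q\}$. Then $Z'\cap V=\mathcal K_{j+1}$, so $Q'\cap V$ is $\mathcal K_j$ or $\mathcal K_{j+1}$. If $q\in Q$, nothing changes. Otherwise, there are two cases.

- If $Q'\cap V=\mathcal K_{j+1}$, then $Q'=Q+\mathcal K_{j+1}$ and the new $Z$ is $Z+\mathcal K_{j+2}$. Thus (4.11) holds with $j+1$.
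- If $Q'\cap V=\mathcal K_j$, the component $u$ of $q$ orthogonal to $Q+V$ is nonzero. If $A'q\in Z'+V$, add $\eta(uv^\top+vu^\top)$ to $A'$, where $0\ne v\perp Z'+V$ and $\eta>0$ is small. This term vanishes on $Q+V$ and ensures $A'q\notin Z'+V$. Thus (4.11) holds with the same $j$.

*Step 3: the contradiction.* By the choice of $t$, query $t$ does not increase $j$. After $g$ queries we therefore have $j<g$. Lemma 4.5 gives a matrix within distance $r$ of $A$ on which $y_g$ is worse than $x_g$. ∎

Prior information can thus be used only to post-process the products of CG. The next corollary gives the exact value of doing so when the entire previous matrix is known.

**Corollary 4.9.** *Let $A_0$ be SPD, $0<\varepsilon<1$, and $\mathcal B=\{A:(1-\varepsilon)A_0\preceq A\preceq(1+\varepsilon)A_0\}$. Let $N$ be less than the grade of $b$ with respect to $A_0$, and let $n>3N\lceil\operatorname{cond}(A_0)/\varepsilon\rceil$. For every deterministic solver that is $0$-safe on $\mathcal B$, there is an $A\in\mathcal B$ with*
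$$e_A(y_N)\ge\varepsilon\,e_A(x_N)>0.$$
*The factor $\varepsilon$ is optimal: the solver $y_t=x_t+A_0^{-1}r_t$ satisfies $e_A(y_t)\le\varepsilon e_A(x_t)$ for all $t$ and all $A\in\mathcal B$.*

*Proof.* The last statement follows from $\|I-A_0^{-1}A\|_A\le\varepsilon$.

For the first, apply Theorem 4.8 at $A_0$ with radius $\varepsilon\lambda_{\min}(A_0)$. The first $N$ queries on $A_0$ span $\mathcal K_N$. Let $v=A_0^{-1}r_N\ne0$ and
$$A_\pm=A_0\pm\varepsilon\frac{r_Nr_N^\top}{r_N^\top v}\in\mathcal B.$$
Both matrices agree with $A_0$ on $\mathcal K_N$, so they give the same $x_N$ and $y_N$. Their solutions are $x_N+v/(1\pm\varepsilon)$.

Write $y_N-x_N=sv+v'$ with $r_N^\top v'=0$. Then $v'$ is $A_\pm$-orthogonal to $v$, so
$$e_{A_\pm}(y_N)\ge|1-s(1\pm\varepsilon)|\,e_{A_\pm}(x_N).$$
For every $s$, one of the two factors is at least $\varepsilon$. ∎

By comparison, PCG with the preconditioner $A_0^{-1}$ has relative error at most $\varepsilon^N$ on $\mathcal B$. A safe solver can guarantee the factor $\varepsilon$ over CG only once.

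### 4.6. Discussion

Three points deserve comment. The first is why exact eigenvectors escape the bound. If $AW=W\Lambda$, a product $Aq$ determines $A(q+w)$ for every $w$ in the range of $W$, so one product serves both CG and PCG. In our construction, (4.3) gives each $w_i$ a component outside $V$ with a long Krylov sequence of its own. By (4.7), no later product cancels it for free.

The second is whether it helps to know $AW$, as one does for Ritz pairs of an unchanged matrix. If $AW$ is supplied at no cost and $N>d+1$, Theorem 4.6 holds with $d+1$ in place of $d$ in (4.8). To see this, answer the queries $w_1,\ldots,w_k$ before the run, so that $Q_0$ is the range of $W$. Increase the order of $H$ and the range of $i$ in (4.4) by one. The proof of (4.6) is unchanged, and $h+1$ replaces $h$ in the second half of Lemma 4.4. It remains to take $h=\min(k,N-d-1)$.

The third is how badly a solver that beats (4.8) must fail. In case (a), the failure may occur at a very small error level. This is unavoidable, since PCG obeys (3.3). In case (b), CG has relative error near zero while the solver has relative error near one, but we do not bound the condition number of the matrix on which this happens. We have not determined the trade-off on $\mathcal A^1_\varepsilon$ when the comparison with CG allows a fixed additive tolerance.

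## 5. Numerical illustration

This section evaluates the proved bounds; it reports no experiments. For $\lambda_{k+1-i}=i^2\lambda_k$, we have
$$\mathcal L=\sum_{i=1}^k\frac{2(k!)^2}{(k-i)!\,(k+i)!}=\frac{4^k}{\binom{2k}k}-1\le2\sqrt k,\qquad c_\star\ge\frac{1-2\kappa/\lambda_k}{\sqrt{1+4k\kappa^3/(\varepsilon^2\lambda_k)}}.$$
Take $k=N=45$, $\kappa=4$, $\varepsilon=10^{-3}$ and $\lambda_k=10^{12}$. Then (4.9) and (3.3) give the following bounds on the best worst-case error after $45$ products.

| Requirement | Lower bound | Upper bound |
|---|---|---|
| $0$-safe | $0.59$ | $0.61$ |
| $5$-safe | $2.7\cdot10^{-3}$ | $2.8\cdot10^{-3}$ |
| $10$-safe | $1.1\cdot10^{-5}$ | $1.2\cdot10^{-5}$ |
| None (PCG) | – | $10^{-21}$ |
| $0$-safe, but with $\varepsilon=0$ (PCG) | – | $10^{-21}$ |

The large value of $\lambda_k$ serves only to bring $c_\star$ close to one. With $\lambda_k=100$, a $0$-safe solver still has worst-case error at least $5\cdot10^{-5}$, while the bound for PCG is unchanged.

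## 6. Conclusion

With exact eigenpairs, the scaled spectral preconditioner of [5] accelerates CG without ever falling behind it. We have shown that, in high dimension, no solver based on matrix-vector products extends this to perturbed matrices without a loss. Up to the explicit factor $c_\star$, a permitted lag of $d$ products buys $d+1$ Chebyshev steps for every budget with $d<N\le k+d$. Running CG and then applying a short preconditioned correction attains this degree.

These are worst-case results, and they are consistent with the good behavior observed in [5, 6]. They show that a perturbation theory that keeps the accelerated rate must in general weaken the comparison with CG, for instance by an additive tolerance. Finding the smallest such tolerance is a natural next question.

## Appendix A. Proof of Lemma 4.3

We build $U$ while running the solver. At each stage, $U$ is an isometry defined on a subspace $X$. Initially it is the identity on $X=\operatorname{span}\{b,w_1,\ldots,w_k\}$. We process the vectors $q_1,y_1,\ldots,q_{t_*},y_{t_*}$ in order. Let $v$ be the $j$th of them.

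1. If $v\notin UX$, map the normalized component of $z_j$ orthogonal to $X$ to the normalized component of $v$ orthogonal to $UX$, and add $z_j$ to $X$. This is possible because $z_j\notin X$ by (4.4). Now $v=U\tilde v$ for some $\tilde v\in X$.
2. If $v$ is a query, add $S\tilde v$ to $X$, extend $U$ isometrically if necessary, and answer $US\tilde v$.

Finally, extend $U$ to an orthogonal matrix. Every answer equals $USU^\top q_t$, so this is the true run on $USU^\top$. We have $X\subseteq Z_{t-1}$ after item 1 is applied to $q_t$, and $X\subseteq Z_t$ after it is applied to $y_t$. This proves (4.5).

In the Gaussian case, $z_j\notin X$ almost surely, because $\dim X\le1+k+3t_*<n$. Choose all remaining extensions uniformly at random. Condition a uniform element of $G$ on its restriction to $X$. The preimage of a unit vector orthogonal to $UX$ is then uniform on the unit sphere of $X^\perp$. Likewise, the image of a unit vector orthogonal to $X$ is uniform on the unit sphere of $(UX)^\perp$. These are the distributions used in items 1 and 2, so the resulting $U$ is uniform on $G$. ∎
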